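# On the Limits of Kernel Similarity Measures for Aligning Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The neurons of a ReLU layer can be permuted and rescaled without changing what the network computes. Godfrey, Brown, Emerson and Kvinge proposed comparing hidden representations up to these symmetries by using Centered Kernel Alignment (CKA) with a kernel that is invariant to permutations but not to rotations. We determine how much this approach can certify when all permutation-invariant kernels are allowed. If two column-normalized non-negative representations of width $d\ge3$ have identical Gram matrices for all such kernels, their neurons can be matched with mean cosine at least $2/(\sqrt d+1)$. This value is attained whenever $d$ is a power of 4. For kernels of $k\ge 2$ inputs, with $k$ fixed and no bound on the size of the dataset, the optimal guarantee is $\Theta(d^{-1/k})$ for cosines and $\Theta(d^{-1/(k-1)})$ for correlations. For exact agreement to certify a mean correlation $\epsilon\in(0,1]$, kernels of $\Theta(1+\log d/\log(2/\epsilon))$ inputs are necessary and sufficient. These are worst-case results, and the examples occur in pairs of ReLU networks that compute the same function.

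## 1 Introduction

Whether two networks have learned the same neurons is a basic question in the study of deep learning. It differs from the question of whether they have learned the same geometry, since a rotation of a hidden layer preserves all distances between inputs while changing every neuron. Godfrey et al. [GBEK22] tie this distinction to the architecture. The linear maps that commute with ReLU form the *intertwiner group* $G_{\mathrm{ReLU}}$ of permutations and positive rescalings, and they ask for similarity measures adapted to this group.

They give two. The first, $G_{\mathrm{ReLU}}$-Procrustes, matches neurons one to one. The second, $G_{\mathrm{ReLU}}$-CKA, normalizes each neuron and compares Gram matrices of the kernel $\max_i u_iv_i$. It equals 1 on representations related by $G_{\mathrm{ReLU}}$. They do not assert the converse, but show that the only linear symmetries of this kernel are signed permutations. A later version of their paper suggests the Laplace kernel and other $\ell^p$ kernels as replacements.

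In this paper we ask whether any choice of kernels gives a converse, even an approximate one. We find that the limiting factor is the number of inputs a kernel sees at once, which we call its *order*.

**Kernels on pairs of inputs:** In Section 4 we suppose that two normalized representations of width $d\ge3$ have the same Gram matrix for every permutation-invariant kernel. The best matching of their neurons then has mean cosine at least $2/(\sqrt d+1)$. If the features are centered first, it has mean correlation at least $1/(d-1)$. The first bound is attained when $d$ is a power of 4, and the second when $d$ is even. Thus every version of CKA can report perfect similarity while $G_{\mathrm{ReLU}}$-Procrustes is within $O(d^{-1/2})$ of its minimum.

**Kernels of higher order:** In Section 5 we allow kernels of $k$ inputs. We determine the guarantee that exact agreement provides up to a factor $O(k)$, for all bounds on the width and the size of the dataset (Table 1). The main ingredient is a matching theorem for unit vectors with equal moments. We also determine, up to absolute constants, the order needed to certify a given level of alignment.

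**Stitching:** In Section 6 we realize the examples in pairs of ReLU networks that compute the same function. Any $k$ inputs can be stitched exactly by a permutation. Yet for fixed $k$ and growing width, a single element of $G_{\mathrm{ReLU}}$ explains a vanishing fraction of the hidden features.

| Order | Guaranteed mean cosine | Guaranteed mean correlation |
|---|---|---|
| $k=2$, $d\ge3$, any $N$ | $2/(\sqrt d+1)$, exact for powers of 4 | $1/(d-1)$, exact for even $d$ |
| fixed $k\ge3$ | $\Theta(d^{-1/k}+N^{-1/2})$ | $\Theta(d^{-1/(k-1)}+N^{-1/2})$ |
| $k>\log_2d$ (known [Kah10]) | 1 | 1 |

*Table 1: The worst-case quality of the best matching when all kernels of order $k$ agree exactly, for at most $d$ neurons and at most $N$ inputs.*

These results show that a kernel with the right symmetry group need not give a measure that detects alignment under that group.

## 2 Related work

CKA was introduced as a measure of representational similarity in [KNLH19]. Matching neurons by correlation appears in [Li+15] and was developed into metrics in [WKKL21, KW23]. The last of these stresses that rotation-invariant measures cannot see individual neurons. Our examples apply to rotation-sensitive kernels as well. More recently, [DLW26] give scattering conditions on tuning curves under which optimal representations are unique up to permutation, and [TBSG26] show that function-preserving changes of weights can greatly alter the linear Gram matrix. In our examples the function and all Gram matrices stay fixed while the neurons change.

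Distributions with equal $k$-wise marginals are studied as trades in design theory [Hwa86] and under the name of bounded indistinguishability in cryptography [BIVW16]. The closest earlier result we know concerns exact recovery: two different contingency tables with the same $k$-wise marginals have total count at least $2^k$, and this is sharp [Kah10, Theorem 5]. It gives the last row of Table 1. Our subject is what can be recovered below that threshold. Moment arguments such as those of [Wel74, Tie90] bound a largest inner product or a covering radius. We need a perfect matching with a large signed average, between two sets that need not be designs.

Several of our tools are borrowed. The examples use Reed–Solomon codes as in secret sharing [Sha79], the regular hyperoval, and the Gilbert–Varshamov argument. The example for correlations adapts the pseudorandom graphs without short odd cycles of [Alo94, AK98], using a trace condition modeled on Kopparty's variant (see [Con17]). The guarantees use conditioning on random coordinates, as in [RT12], and the "pretty good measurement" of [HW94].

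## 3 Kernels and matchings

A *representation* is a non-negative matrix $X\in\mathbb R^{N\times d}$ with no constant column. Its rows correspond to inputs and its columns to neurons. Let $\hat X$ be the result of dividing each column by its Euclidean norm, and let $\tilde X$ be the result of first centering each column and then doing so. We write $|\cdot|$ for Euclidean and Frobenius norms. The group $G_{\mathrm{ReLU}}$ consists of the products of a permutation matrix and a positive diagonal matrix.

### 3.1 Matching neurons

For matrices $U,V$ with unit columns $x_1,\dots,x_d$ and $y_1,\dots,y_d$, put
$$\rho(U,V)=\max_{\pi\in\Sigma_d}\frac1d\sum_{i=1}^d\langle x_i,y_{\pi(i)}\rangle,$$
where $\Sigma_d$ is the symmetric group. The **matched cosine** of two representations is $\rho_{\cos}(X,Y)=\rho(\hat X,\hat Y)$, and their **matched correlation** is $\rho_{\rm corr}(X,Y)=\rho(\tilde X,\tilde Y)$. We call the entries of $\hat X^T\hat Y$ the *cross cosines*, and those of $\tilde X^T\tilde Y$ the *cross correlations*.

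The $G_{\mathrm{ReLU}}$-Procrustes measure defined in [GBEK22] is
$$\mu_{\rm Procrustes}=1-\sqrt{(1-\rho_{\cos})/2}.$$
On non-negative features it is always at least $1-1/\sqrt2\approx0.293$.

### 3.2 Twins

**Definition 3.1.** A **kernel of order $k$** is a function $\kappa:(\mathbb R^d)^k\to\mathbb R$ with $\kappa(Pu_1,\dots,Pu_k)=\kappa(u_1,\dots,u_k)$ for all permutation matrices $P$. Its **Gram array** on a matrix lists its values on all $k$-tuples of rows, with repetition allowed. We write $U\equiv_kV$ if $U$ and $V$ have the same Gram array for every kernel of order $k$.

We assume neither continuity, nor symmetry in the arguments, nor positive definiteness. The linear, Gaussian, max and $\ell^p$ kernels all have order 2. Proofs of all statements are collected in Appendix B.

**Lemma 3.2.** *$U\equiv_kV$ if and only if, for every set of at most $k$ rows, the corresponding submatrices of $U$ and $V$ differ by a permutation of columns.*

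The permutation may depend on the set of rows. Our question is how well these local permutations can be replaced by a global one.

**Definition 3.3.** Representations $X,Y\in\{0,1\}^{N\times d}$ are **$k$-twins** if $X\equiv_kY$ and all $2d$ columns have the same number of ones.

On twins, each normalization applies one affine function to all entries of both matrices. Hence also $\hat X\equiv_k\hat Y$ and $\tilde X\equiv_k\tilde Y$. Any measure computed from Gram arrays of order at most $k$, of raw or normalized features, therefore takes the same value on $(X,Y)$ as on $(X,X)$. In particular, on 2-twins CKA equals 1 for every permutation-invariant kernel for which it is defined. Appendix A gives a small example.

## 4 Kernels on pairs of inputs

For the order used by CKA we can find the optimal constants.

**Theorem 4.1.** *Let $X,Y$ be representations of width $d\ge3$.*

*(i) If $\hat X\equiv_2\hat Y$, then*
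$$\rho_{\cos}(X,Y)\ge\frac2{\sqrt d+1}.$$
*When $d$ is a power of 4, equality holds for a pair of 2-twins with $d+\sqrt d$ rows. All cross correlations of this pair have absolute value at most $1/(\sqrt d-1)$.*

*(ii) If $\tilde X\equiv_2\tilde Y$, then*
$$\rho_{\rm corr}(X,Y)\ge\frac1{d-1}.$$
*When $d$ is even, equality holds for a pair of 2-twins.*

At widths 64, 256 and 1024, the twins in (i) have $G_{\mathrm{ReLU}}$-Procrustes similarity approximately 0.376, 0.336 and 0.315. For scale, [GBEK22] report values between about 0.44 and 0.62 for their independently trained Myrtle CNNs.

**Remark 4.2.** The max and Laplace kernels ignore the signs of centered neurons, which already prevents an exact converse for those kernels. The bound on absolute values in (i) shows that allowing sign changes in the matching does not help.

## 5 Kernels of higher order

A natural response to Theorem 4.1 is to compare more inputs at a time. The next theorem measures the gain.

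**Theorem 5.1.** *Let $N,d\ge2$, and let $X,Y$ be representations of equal size with at most $N$ rows and at most $d$ columns.*

*(i) Let $k\ge2$ and $\tau=\max\{d^{-1/k},N^{-1/2}\}$. If $\hat X\equiv_k\hat Y$, then $\rho_{\cos}(X,Y)\ge\tau$. There are $k$-twins within these size bounds whose cross cosines are all at most $2k\tau$.*

*(ii) Let $k\ge3$ and $\tau'=\max\{d^{-1/(k-1)},N^{-1/2}\}$. If $\tilde X\equiv_k\tilde Y$, then $\rho_{\rm corr}(X,Y)\ge\tau'/5$. There are $k$-twins within these size bounds whose cross correlations are all at most $4k\tau'$.*

The exponents differ because centered neurons can be anticorrelated. Large negative inner products help to satisfy the constraints imposed by $\equiv_k$, but are useless for matching.

The guarantee in (ii) needs only polynomial kernels. A monomial of degree at most $k$ involves at most $k$ rows, so the guarantee is a special case of the following statement.

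**Theorem 5.2.** *Let $k\ge2$, and let $U,V\in\mathbb R^{N\times d}$ have unit columns $x_i$ and $y_j$. Suppose that $\sum_ip(x_i)=\sum_jp(y_j)$ for every polynomial $p$ of degree at most $k$. Then*
$$\rho(U,V)\ge\tfrac15\,d^{-1/(k-1)}.$$
*If $k\ge3$, then also $\rho(U,V)\ge\frac15N^{-1/2}$.*

**Remark 5.3.** One familiar statistic tests this hypothesis. Put $F(U,V)=\sum_{i,j}(1+\langle x_i,y_j\rangle)^k$ and
$$\mu_k(X,Y)=\frac{F(\tilde X,\tilde Y)}{\sqrt{F(\tilde X,\tilde X)F(\tilde Y,\tilde Y)}}.$$
This lies in $[0,1]$ and is invariant under $G_{\mathrm{ReLU}}$ and translations. It is the cosine between the tensors $\sum_i(1,x_i)^{\otimes k}$ and $\sum_j(1,y_j)^{\otimes k}$. Both have first entry $d$, so $\mu_k=1$ exactly when they are equal. Thus, for $k\ge2$, the single equation $\mu_k=1$ certifies $\rho_{\rm corr}\ge\frac15d^{-1/(k-1)}$. In the worst case over datasets, all kernels of order $k$ together improve on this by at most a factor $O(k)$.

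We now let the order grow with the width. Let $k^*(d,\epsilon)$ be the least $k\ge1$ such that $\tilde X\equiv_k\tilde Y$ implies $\rho_{\rm corr}(X,Y)\ge\epsilon$, for all representations with at most $d$ columns and any number of rows.

**Theorem 5.4.** *For $d\ge2$ and $0<\epsilon\le1$,*
$$k^*(d,\epsilon)=\Theta\!\left(1+\frac{\log d}{\log(2/\epsilon)}\right),$$
*with absolute implied constants. The same holds with $\hat X,\hat Y$ and $\rho_{\cos}$.*

So certifying any fixed positive correlation takes the same order, up to a constant factor, as certifying that the normalized neurons are identical.

## 6 Twins and model stitching

For a network $f$, write $f_{\le2}$ for the map from inputs to the second hidden layer and $f_{>2}$ for the rest of the network. Stitching $f$ to $f'$ at this layer means forming $f'_{>2}\circ\varphi\circ f_{\le2}$ for a map $\varphi$ from some simple class. The experiments of [GBEK22] find a gap between linear stitching and stitching with $G_{\mathrm{ReLU}}$. At the level of features, twins make this gap nearly as large as possible while hiding it from every batch of $k$ inputs.

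**Proposition 6.1.** *Let $k\ge2$, let $X,Y\in\{0,1\}^{N\times d}$ be $k$-twins with all cross cosines at most $\gamma$, and let $g$ be any ReLU network with input space $\mathbb R^d$. There are ReLU networks $f,f'$ on $\mathbb R$ of the same architecture, with first two hidden widths $3N$ and $d$, with $f_{>2}=g$, and with the following properties.*

*(i) Their second-layer features on the inputs $2,4,\dots,2N$ are $X$ and $Y$.*

*(ii) $f=f'$ as functions, and $f'_{\le2}=O\circ f_{\le2}$ for an orthogonal matrix $O$.*

*(iii) For any $k$ points of $\mathbb R$, some permutation matrix $P$ satisfies $f'_{\le2}=P\circ f_{\le2}$ at those points.*

*(iv) $|XA-Y|^2\ge(1-\gamma^2)|Y|^2$ for every $A\in G_{\mathrm{ReLU}}$.*

By Theorem 5.1(i), we can have $\gamma\to0$ as the width grows, for any fixed $k$.

## 7 Limitations

Our results concern the worst case. The twins are highly structured, and we do not claim that training produces them. For a fixed continuous kernel whose CKA is defined on them, the discrepancy with the matched cosine persists approximately under small perturbations. Exact agreement of all kernels need not persist.

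The guarantees assume exact equality of Gram arrays. Those for cosines use the whole class of Definition 3.1, including kernels that are not symmetric. Restricting to positive definite kernels can only weaken the guarantees, and does not affect the examples. A factor $O(k)$ separates the two sides of Theorem 5.1. Finally, measures that solve the matching problem directly, such as $G_{\mathrm{ReLU}}$-Procrustes, are not subject to our bounds.

## 8 Conclusion

We have determined what exact agreement of permutation-invariant kernels implies, in the worst case, about individual neurons. For kernels on pairs we obtained exact bounds at infinitely many widths, and for every fixed order we obtained the sharp rate. These guarantees all vanish as the width grows, and a constant guarantee requires logarithmic order. No change of kernel can therefore make $G_{\mathrm{ReLU}}$-CKA a certificate that two wide layers agree up to their intertwiner group.

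## A An example

Consider
$$X_0=\begin{bmatrix}0&1&0&1\\0&0&1&1\\0&1&1&0\end{bmatrix},\qquad Y_0=\begin{bmatrix}0&1&0&1\\0&0&1&1\\1&0&0&1\end{bmatrix}.$$
In both matrices, any two rows show each of the patterns $00,01,10,11$ once. Appending the complement of each row gives 2-twins with $N=6$ and $d=4$. Every cross cosine is $0$ or $2/3$, and $\rho_{\cos}=2/3$. This is the first equality case of Theorem 4.1(i).

## B Proofs

### B.1 Proof of Lemma 3.2, and couplings

If the submatrices differ by a permutation, every kernel agrees on their rows by invariance. Conversely, given a $k$-tuple of rows of $U$, take $\kappa$ to be the indicator function of its $\Sigma_d$-orbit. Equality of Gram arrays puts the corresponding tuple of rows of $V$ in that orbit. ∎

We use the following notation through Section B.4. The matrices $U,V$ have $d$ unit columns $x_i,y_j\in\mathbb R^N$, and $\rho=\rho(U,V)$. The guarantees of Theorem 5.1 decrease in $N$ and $d$, so it suffices to prove them with the actual dimensions. We write $x=x_i$, $y=y_j$ and $c=\langle x,y\rangle$, and $\mathbb E$ averages over independent uniform $i$ and $j$.

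A *coupling* is a non-negative $d\times d$ array $D$ whose row and column averages all equal 1. By the Birkhoff–von Neumann theorem, $\rho=\max_D\mathbb E[Dc]$.

In every case below $\mathbb Ex=\mathbb Ey=:\bar x$. Put $\theta=|\bar x|$ and $c_0=\langle x-\bar x,y-\bar x\rangle$. The row and column averages of $c_0$ vanish, and $\mathbb E[Dc]=\mathbb E[Dc_0]+\theta^2$ for every coupling. Therefore
$$\rho_0:=\rho-\theta^2=\max_D\mathbb E[Dc_0]\ge0,\tag{B.1}$$
where the inequality comes from $D=1$.

### B.2 The guarantees for cosines

Here $U=\hat X$ and $V=\hat Y$ are non-negative, and $U\equiv_kV$ with $k\ge2$. Write $x(n)$ for the $n$th coordinate of $x$. For a tuple of rows $s=(n_1,\dots,n_t)$ with $t\le k$, let
$$w_s(x)=\prod_{l=1}^tx(n_l)^2,\qquad m_s(x)=\#\{i':x_{i'}|_s=x|_s\}=\#\{j:y_j|_s=x|_s\}.$$
The last equality is Lemma 3.2. For a unit vector $x$, the weights $w_s(x)$ sum to 1 over all tuples of length $t$.

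Choose a column $x$ of $U$ uniformly. Then choose rows $n_1,\dots,n_k$ independently, each equal to $n$ with probability $x(n)^2$. Let $M_t=m_{(n_1,\dots,n_t)}(x)$, so that $M_0=d$ and $M_k\ge1$.

**Lemma B.1.** *For $0\le t<k$, we have $\rho\ge\mathbb E[M_{t+1}/M_t]$, the expectation being over this experiment.*

*Proof.* Summing over tuples of length $t$, define
$$D_{ij}=d\sum_s\frac{w_s(x_i)}{m_s(x_i)}\,\mathbf 1[x_i|_s=y_j|_s].$$
Its row averages are $\sum_sw_s(x_i)=1$. When the indicator is 1, both $w_s$ and $m_s$ take the same value at $x_i$ and $y_j$. So the column averages are 1 as well.

By non-negativity, $\langle x_i,y_j\rangle\ge\sum_nx_i(n)^2\,\mathbf 1[x_i(n)=y_j(n)]$. Multiplying by $D_{ij}$ and summing over $j$ gives
$$\mathbb E[Dc]\ge\frac1d\sum_i\sum_{s,n}w_{(s,n)}(x_i)\frac{m_{(s,n)}(x_i)}{m_s(x_i)}=\mathbb E[M_{t+1}/M_t].\qquad∎$$

*Proof of the guarantee in Theorem 5.1(i).* Average Lemma B.1 over $t$ and apply the inequality of arithmetic and geometric means:
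$$\rho\ge\mathbb E\Big[\frac1k\sum_{t<k}\frac{M_{t+1}}{M_t}\Big]\ge\mathbb E\big[(M_k/M_0)^{1/k}\big]\ge d^{-1/k}.$$

For the dependence on $N$, put $L=\mathbb E\sum_nx(n)$. By (B.1) and Cauchy–Schwarz, $\rho\ge|\bar x|^2\ge L^2/N$. On the other hand, $M_2=M_1$ whenever $n_2=n_1$, so Lemma B.1 gives $\rho\ge\mathbb E\sum_nx(n)^4$. Hölder's inequality gives $\sum_nx(n)^4\ge(\sum_nx(n))^{-2}$, and Jensen's inequality then gives $\rho\ge L^{-2}$. Multiplying the two bounds yields $\rho^2\ge1/N$. ∎

*Proof of the guarantee in Theorem 4.1(i).* Fix $i$. Let $p_n=x_i(n)^2$, $C_n=\{i':x_{i'}(n)=x_i(n)\}$ and $m_n=\#C_n$. Then
$$\mathbb E[M_2/M_1\mid i]=\sum_{i'=1}^d\Big(\sum_{n:\,i'\in C_n}\frac{p_n}{m_n}\Big)\Big(\sum_{n:\,i'\in C_n}p_n\Big).$$
The term $i'=i$ equals $z:=\sum_np_n/m_n\in(0,1]$. Apply Cauchy–Schwarz within each of the other $d-1$ terms, and then across them. Their sum is at least
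$$\sum_{i'\ne i}\Big(\sum_{n:\,i'\in C_n}\frac{p_n}{\sqrt{m_n}}\Big)^2\ge\frac1{d-1}\Big(\sum_np_n\frac{m_n-1}{\sqrt{m_n}}\Big)^2.$$

The function $\psi(u)=u^{-1/2}-u^{1/2}$ is convex and non-negative on $(0,1]$, and $(m_n-1)/\sqrt{m_n}=\psi(1/m_n)$. By Jensen's inequality,
$$\mathbb E[M_2/M_1\mid i]\ge z+\frac{\psi(z)^2}{d-1}=\frac{dz+1/z-2}{d-1}\ge\frac{2\sqrt d-2}{d-1}=\frac2{\sqrt d+1}.$$
Now average over $i$ and use Lemma B.1. ∎

### B.3 The guarantee in Theorem 4.1(ii)

Take $U=\tilde X$ and $V=\tilde Y$. The vectors $x$ and $y$ have the same covariance matrix $C$, which has trace $1-\theta^2$ and rank at most $d-1$. The identity $4\langle a,b\rangle=|a+b|^2-|a-b|^2$ shows that $c_0\ge-|x-y|^2/4\ge-1$. Hence $D=1+c_0$ is a coupling, and
$$\rho\ge\theta^2+\mathbb E[c_0^2]=\theta^2+\operatorname{tr}C^2\ge\theta^2+\frac{(1-\theta^2)^2}{d-1}\ge\frac1{d-1}.$$
The last step uses $d\ge3$. ∎

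### B.4 Proof of Theorem 5.2

A *positive form of degree $\le s$* is a finite sum $H(u,v)=\sum_lh_l(u)h_l(v)$, where the $h_l$ are real polynomials on $\mathbb R^N$ of degree at most $s$. Sums and products of positive forms are positive forms, and degrees add under products. We identify a form with its array of values $H(x_i,y_j)$. For example, $c$ is a positive form of degree 1.

We first bound certain averages from above in terms of $\rho$. We then construct averages whose product is bounded from below in terms of $d$.

**Lemma B.2.** *Let $G,H$ be positive forms of degree $\le k-1$. If $G$ is a coupling and $|H|\le G$ entrywise, then $\mathbb E[Hc]\le5\rho$.*

*Proof.* Let $B=G\cdot\mathbf 1[c_0>0]$. Its row averages $a_i$ and column averages $b_j$ lie in $[0,1]$. Hence
$$D_{ij}=1+\tfrac12\,(B_{ij}-a_i-b_j+\mathbb EB)$$
is a coupling. Since the row and column averages of $c_0$ vanish, (B.1) gives $\rho_0\ge\mathbb E[Dc_0]=\frac12\mathbb E[Bc_0]$.

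Write $G(u,v)=\sum_lg_l(u)g_l(v)$. Moments of degree at most $k$ agree, so
$$\mathbb E[Gc_0]=\sum_l\big|\mathbb E[g_l(x)(x-\bar x)]\big|^2\ge0.$$
It follows that
$$\mathbb E[Hc_0]\le\mathbb E[G|c_0|]=2\,\mathbb E[Bc_0]-\mathbb E[Gc_0]\le4\rho_0.$$

In the same way,
$$\mathbb E[Hc]=\sum_l\big|\mathbb E[h_l(x)x]\big|^2,\qquad \mathbb E[Hc_0]=\sum_l\big|\mathbb E[h_l(x)(x-\bar x)]\big|^2,$$
and $\sum_l(\mathbb Eh_l(x))^2=\mathbb EH\le\mathbb EG=1$. Write $x=(x-\bar x)+\bar x$. The triangle inequality and then Cauchy–Schwarz give
$$\sqrt{\mathbb E[Hc]}\le2\sqrt{\rho_0}+\theta\le\sqrt{5(\rho_0+\theta^2)}=\sqrt{5\rho}.\qquad∎$$

Let $J=\lfloor k/2\rfloor$. For $0\le r\le J$, define
$$S_r=\mathbb E\,(xx^T)^{\otimes r}=\mathbb E\,(yy^T)^{\otimes r},\qquad K_r(u,v)=\langle u^{\otimes r},S_r^{-1/2}v^{\otimes r}\rangle.$$
Negative powers and logarithms of a positive semidefinite matrix are taken on its range, and are zero on its kernel. Each $K_r$ is a positive form of degree $\le r$, and $K_0=1$.

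The vector $x_i^{\otimes r}$ lies in the range of $S_r$, so
$$\frac1d\sum_jK_r(x_i,y_j)^2=\langle x_i^{\otimes r},S_r^{-1/2}S_rS_r^{-1/2}x_i^{\otimes r}\rangle=1.$$
The same holds with $x$ and $y$ exchanged. Thus $K_r^2$ is a coupling.

The matrix $S_r$ has trace 1 and rank at most $\min\{d,N^r\}$. Its entropy $\eta_r=-\operatorname{tr}(S_r\log S_r)$ therefore satisfies $\eta_0=0$, $\eta_1\le\log N$ and $\eta_J\le\log d$.

**Lemma B.3.** *For $0\le r<J$, the number $\beta_r=\mathbb E[K_{r+1}K_rc]$ satisfies $\beta_r\ge e^{-(\eta_{r+1}-\eta_r)/2}$.*

*Proof.* Put $T=S_r\otimes I$. Then $K_rc=\langle x^{\otimes(r+1)},T^{-1/2}y^{\otimes(r+1)}\rangle$. Averaging over $x$ and $y$ gives
$$\beta_r=\operatorname{tr}\big(S_{r+1}S_{r+1}^{-1/2}S_{r+1}T^{-1/2}\big)=\operatorname{tr}\big(S_{r+1}^{3/2}T^{-1/2}\big).$$

Let $e_a$ and $f_b$ be orthonormal eigenbases of $S_{r+1}$ and $T$, with eigenvalues $\lambda_a$ and $\nu_b$. The numbers $p_{ab}=\lambda_a\langle e_a,f_b\rangle^2$ sum to 1. The range of $S_{r+1}$ is spanned by the vectors $x_i^{\otimes r}\otimes x_i$, so it lies in the range of $T$. Hence $p_{ab}>0$ implies $\lambda_a,\nu_b>0$. Summing over such pairs and using Jensen's inequality,
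$$\log\beta_r=\log\sum p_{ab}\Big(\frac{\lambda_a}{\nu_b}\Big)^{1/2}\ge\frac12\sum p_{ab}(\log\lambda_a-\log\nu_b).$$
Here $\sum p_{ab}\log\lambda_a=-\eta_{r+1}$. Since $|x|=1$,
$$\sum p_{ab}\log\nu_b=\operatorname{tr}\big(S_{r+1}((\log S_r)\otimes I)\big)=\mathbb E\langle x^{\otimes r},(\log S_r)x^{\otimes r}\rangle=-\eta_r.\qquad∎$$

*Proof of Theorem 5.2.* By Lemma B.3, $\prod_{r<J}\beta_r^2\ge e^{-\eta_J}\ge1/d$. We bound each factor from above.

If $2r+2\le k-1$, apply Lemma B.2 with $H=K_{r+1}K_r$ and $G=\frac12(K_{r+1}^2+K_r^2)$. This gives $\beta_r\le5\rho$.

The only other case is $2r+2=k$. Apply Lemma B.2 with $H=K_r^2c$ and $G=K_r^2$, which is allowed because $|c|\le1$. Together with Cauchy–Schwarz, this gives
$$\beta_r^2\le\mathbb E[K_{r+1}^2]\,\mathbb E[K_r^2c^2]\le5\rho.$$

For $k=2J+1$ the product is at most $(5\rho)^{2J}$, and for $k=2J$ it is at most $(5\rho)^{2J-1}$. In both cases $(5\rho)^{k-1}\ge1/d$. Finally, if $k\ge3$ then $5\rho\ge\beta_0\ge e^{-\eta_1/2}\ge N^{-1/2}$. ∎

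### B.5 Twins from linear codes

**Lemma B.4.** *Let $v_1,\dots,v_n\in\mathbb F_q^R$ be such that any at most $k$ of them are linearly independent, and let $z\in\mathbb F_q^n$. Suppose that for each $u\in\mathbb F_q^R$, the equation $v_a\cdot u=z_a$ holds for at most $s$ indices $a$. Then there are $k$-twins with $nq$ rows and $q^R$ columns whose cross cosines are all at most $s/n$. A pair of columns with cosine $\gamma$ has correlation $(q\gamma-1)/(q-1)\le\gamma$.*

*Proof.* Index the rows by pairs $(a,b)$ with $1\le a\le n$ and $b\in\mathbb F_q$, and the columns by $u\in\mathbb F_q^R$. Put
$$X_{(a,b),u}=\mathbf 1[v_a\cdot u=b],\qquad Y_{(a,b),u}=\mathbf 1[v_a\cdot u+z_a=b].$$
Each column has $n$ ones among its $nq$ entries, which gives the formula for correlations.

Any $k$ rows involve at most $k$ indices $a$. By linear independence, some $u_0$ satisfies $v_a\cdot u_0=z_a$ for all of them. On these rows, column $u$ of $Y$ equals column $u+u_0$ of $X$. Hence $X\equiv_kY$.

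The cosine between column $u$ of $X$ and column $u'$ of $Y$ is the fraction of indices $a$ with $v_a\cdot(u-u')=z_a$. ∎

*The twins in Theorem 4.1(i).* Let $q=\sqrt d$, a power of 2. Let $v_a=(\alpha_a,\beta_a)$ run over representatives of the $q+1$ lines through the origin in $\mathbb F_q^2$. Let $z_a$ be the unique square root of $\alpha_a\beta_a$. Squaring the equation $v_a\cdot u=z_a$ gives
$$u_1^2\alpha_a^2+\alpha_a\beta_a+u_2^2\beta_a^2=0.$$
A non-zero binary quadratic form vanishes on at most two lines, so Lemma B.4 applies with $k=s=2$. All cross cosines lie in $[0,2/(q+1)]$, which forces equality in the guarantee. All cross correlations lie in $[-1/(q-1),1/(q+1)]$. ∎

In the remaining constructions, a claimed upper bound that is at least 1 is met by the trivial twins $X=Y=(1,0)^T$.

*The twins in Theorem 5.1(i).* We may assume $1/\tau\ge2$. Let $q$ be the largest power of 2 with $q\le1/\tau$. For $a\in\mathbb F_q$, take $v_a=(1,a,\dots,a^{k-1})$ and $z_a=a^k$. The independence hypothesis follows from the Vandermonde determinant. A monic polynomial of degree $k$ has at most $k$ roots, so we may take $s=k$. The twins have $q^2\le N$ rows and $q^k\le d$ columns, and their cross cosines are at most $k/q\le2k\tau$. ∎

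### B.6 Twins with small correlations

In this section we construct $\pm1$ matrices $Z\equiv_kZ'$ whose columns sum to zero. Replacing each $-1$ by $0$ gives $k$-twins. Their cross correlations are the cosines between columns of $Z$ and columns of $Z'$.

*The twins in Theorem 4.1(ii).* Let the rows of $Z$ be all vectors in $\{\pm1\}^d$ with sum zero, and let $Z'=-Z$. The set of rows is closed under negation, so the columns sum to zero. In any two rows of $Z$, the patterns $(+,+)$ and $(-,-)$ occur equally often, and so do $(+,-)$ and $(-,+)$. Hence $Z\equiv_2Z'$.

By symmetry and the vanishing row sums, distinct columns of $Z$ have cosine $-1/(d-1)$. Every cross correlation is therefore $-1$ or $1/(d-1)$, which forces equality in the guarantee. ∎

**Lemma B.5.** *Let $k\ge3$ and let $q\ge4$ be a power of 2. There are $k$-twins with $q(q-1)$ rows and at most $2q^{k-1}$ columns whose cross correlations are all at most $(k-1)/(q-1)$.*

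*Proof.* Let $\chi(z)=(-1)^{\operatorname{Tr}z}$, where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. Recall that $\sum_b\chi(bz)=q\,\mathbf 1[z=0]$. Let $T=\{b:\chi(b)=-1\}$. Since $\mathbf 1_T=(1-\chi)/2$, we have $\#T=q/2$ and
$$\frac1{\#T}\sum_{b\in T}\chi(bz)=\mathbf 1[z=0]-\mathbf 1[z=1].\tag{B.2}$$

If $k$ is even, put $W=\{0\}$ and $\omega=1$. If $k$ is odd, put $W=\{0,1\}$ and choose $\omega\in\mathbb F_q\setminus W$. Let $\mathcal P$ be the additive group of polynomials $p$ over $\mathbb F_q$ of degree at most $k-1$ with $p(0)\in W$. Index the columns by $\mathcal P$ and the rows by $(a,b,\sigma)\in\mathbb F_q^\times\times T\times\{\pm1\}$. Define
$$Z_{(a,b,\sigma),p}=\sigma\chi\big(b\,p(a)\big),\qquad Z'_{(a,b,\sigma),p}=\sigma\chi\big(b\,(p(a)+\omega)\big).$$
The sign $\sigma$ makes every column sum to zero.

By (B.2), the cosine between column $p$ of $Z$ and column $p'$ of $Z'$ is at most the fraction of $a\in\mathbb F_q^\times$ at which $p+p'+\omega$ vanishes. This polynomial has non-zero constant term, so the fraction is at most $(k-1)/(q-1)$.

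It remains to show that $Z\equiv_kZ'$. The indicator of a sign pattern on a set of rows is a linear combination of products of those rows. So it suffices to show that the entrywise product of any $t\le k$ rows $(a_l,b_l,\sigma_l)$ has the same sum in $Z$ and in $Z'$. Up to the common sign $\prod_l\sigma_l$, the two sums are
$$\Gamma=\sum_{p\in\mathcal P}\chi\Big(\sum_lb_lp(a_l)\Big)\qquad\text{and}\qquad\chi\Big(\omega\sum_lb_l\Big)\,\Gamma.$$
The summand of $\Gamma$ is a character of $\mathcal P$. If it is non-trivial, both sums vanish. Suppose that it is trivial. There are three cases.

- **$t\le k-1$.** Testing on all scalar multiples of the monomials of degrees $1,\dots,k-1$ gives $\sum_lb_la_l^e=0$ for $1\le e\le k-1$. The vectors $(a,\dots,a^{k-1})$ for at most $k-1$ distinct non-zero $a$ are linearly independent. Hence the $b_l$ belonging to each value of $a$ sum to zero. So $\sum_lb_l=0$, and the two sums agree.
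- **$t=k$ is even.** Then $\omega=1$ and $\chi(\omega\sum_lb_l)=(-1)^k=1$, so the two sums agree.
- **$t=k$ is odd.** The constant polynomial 1 belongs to $\mathcal P$, and the character takes the value $(-1)^k=-1$ there. This contradicts triviality, so the case does not occur. ∎

*The twins in Theorem 5.1(ii).* Let $Q=\min\{(d/2)^{1/(k-1)},N^{1/2}\}$. Since $2^u\le1+u$ on $[0,1]$,
$$\frac{4(k-1)}Q\le4(k-1)\,2^{1/(k-1)}\tau'\le4k\tau'.$$
If $Q<4$, the claimed bound exceeds 1. Otherwise apply Lemma B.5 with the largest power of two $q\le Q$. The size bounds hold, and $(k-1)/(q-1)\le2(k-1)/q\le4(k-1)/Q$. ∎

### B.7 Proof of Theorem 5.4

**Lemma B.6.** *For all $k\ge1$ and $d\ge2$, there are $k$-twins with at most $d$ columns whose cross cosines and cross correlations are all at most $16d^{-1/(3k)}$.*

*Proof.* We may assume $d^{1/(3k)}\ge16$. Let $q$ be the largest power of 2 with $q\le d^{1/(3k)}$. We apply Lemma B.4 with $R=3k$, $n=kq^2/4$ and $s=2kq$.

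Choose $v_1,\dots,v_n$ in turn, each outside the span of any at most $k-1$ earlier vectors. This is possible because the number of excluded vectors is at most
$$q^{k-1}\sum_{i\le k}\binom ni\le q^{k-1}(en/k)^k<q^{3k}.$$

Next choose $z$ uniformly at random. The probability that some $u$ satisfies at least $s$ of the equations $v_a\cdot u=z_a$ is at most
$$q^{3k}\binom nsq^{-s}\le\big(q^3(e/8)^{2q}\big)^k<1,$$
because $q^3\le8^q$ and $(8/e)^2>8$. So a suitable $z$ exists, and $s/n=8/q\le16d^{-1/(3k)}$. ∎

Taking $k=k^*(d,\epsilon)$ in Lemma B.6 gives $\epsilon\le16d^{-1/(3k^*)}$. Hence
$$k^*\ge\frac{\log d}{3\log(16/\epsilon)}\ge\frac{\log d}{12\log(2/\epsilon)}.$$
Together with $k^*\ge1$, this is the lower bound.

For the upper bound, suppose first that $\epsilon\le1/50$. Then $\log(1/(5\epsilon))\ge\frac12\log(2/\epsilon)$, and Theorem 5.2 gives
$$k^*\le1+\Big\lceil\frac{2\log d}{\log(2/\epsilon)}\Big\rceil.$$

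For $\epsilon>1/50$ it suffices to show that $k^*\le\lfloor\log_2d\rfloor+1$. This is the known exact threshold [Kah10], and we include a short proof. Let $g:\mathbb R^N\to\mathbb Z$ be non-zero and finitely supported. Suppose that it sums to zero on every set obtained by fixing at most $k$ coordinates. We claim that $\sum|g|\ge2^{k+1}$.

The support has at least two points, which settles $k=0$. For $k\ge1$, choose a coordinate in which two points of the support differ. Restricting $g$ to each of these two values gives two non-zero functions with disjoint supports. Both satisfy the hypothesis for $k-1$, so the claim follows by induction.

If $U\equiv_kV$ and their columns differ as multisets, apply the claim to the difference of the column multiplicities. This gives $2d\ge2^{k+1}$. Hence $d<2^k$ forces $\rho(U,V)=1$.

All of these arguments apply to both normalizations. ∎

### B.8 Proof of Proposition 6.1

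Let $\Lambda(t)=\operatorname{ReLU}(t+1)-2\operatorname{ReLU}(t)+\operatorname{ReLU}(t-1)$. This function is non-negative, vanishes outside $(-1,1)$, and has $\Lambda(0)=1$. Write $X_n,Y_n\in\mathbb R^d$ for the rows of $X$ and $Y$, and set
$$f_{\le2}(t)=\sum_{n=1}^N\Lambda(t-2n)X_n,\qquad f'_{\le2}(t)=\sum_{n=1}^N\Lambda(t-2n)Y_n.$$
Each is a linear function of $3N$ first-layer neurons. Both are non-negative, so the second ReLU leaves them unchanged. This proves (i).

Since $k\ge2$, we have $XX^T=YY^T$. So some orthogonal $O$ satisfies $OX_n=Y_n$ for all $n$. Put $f_{>2}=g$ and $f'_{>2}=g\circ O^T$, absorbing $O^T$ into the first weight matrix of $g$. This proves (ii).

At any point of $\mathbb R$, at most one of the functions $\Lambda(t-2n)$ is non-zero. Thus $k$ points involve at most $k$ rows, and (iii) follows from Lemma 3.2.

Finally, for $A\in G_{\mathrm{ReLU}}$, each column of $XA$ is a multiple of a column of $X$. Its squared distance from any column $y$ of $Y$ is therefore at least $(1-\gamma^2)|y|^2$. Summing over columns proves (iv). ∎
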